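\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tp}{\operatorname{top}}
\allowdisplaybreaks

\begin{document}
\title{Worst-Case Auxiliary Alphabet Sizes for Secret Key Generation with a Privacy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the auxiliary alphabets must be in the compression-leakage-key rate region of Kittichokechai and Caire. For a source on $k\geq2$ letters, we show that $|\mathcal U|=k+2$ and $|\mathcal V|=k(k+2)$ always suffice, and that both are necessary for some side information channels. We then determine what the single-letter formula loses in the worst case when $V$ is limited to $k^{1+\alpha}$ letters and $k\to\infty$. If $1/t<\alpha<1/(t-1)$ for an integer $t\geq2$, the worst-case additive loss tends to $\log_2t$ bits per symbol, and the worst-case fraction of the unconstrained key capacity that is retained tends to $1/t$. With $\beta k^2$ letters, $0<\beta\leq1$, this fraction tends to $(1+\beta)/2$.
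\end{abstract}

\section{Introduction}

This paper concerns the single-letter description of secret key generation for authentication. At enrollment, a source sequence $X^n$ is mapped to a secret key $S$ and a stored description $M$. The key must be recoverable from $M$ and a later reading $Y^n$. An adversary holding $M$ and side information $Z^n$ should learn almost nothing about $S$, and as little as possible about $X^n$. Kittichokechai and Caire \cite[Theorem 2]{KC} found the optimal tradeoff among the compression, leakage, and key rates. It is a union over two auxiliary random variables with $|\mathcal U|\leq k+3$ and $|\mathcal V|\leq(k+3)(k+2)$, where $k=|\mathcal X|$.

These are the codebook alphabets of the layered scheme in \cite{KC}, and their sizes set the dimension of the optimization that evaluates the region. Since the region is optimal, the alphabet bounds are the part of the result that is open to improvement. The quadratic bound comes from applying the support lemma twice. One may suspect that it is an artifact, and that about $k$ letters describe the region exactly, or at least approximately.

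In this work, we show that neither is true and determine how far the bounds can be lowered. The exact worst-case sizes are $k+2$ and $k(k+2)$ (Theorem~\ref{th:exact}). If $V$ has only $k^{1+\alpha}$ letters, where $0<\alpha<1$ and $1/\alpha$ is not an integer, then the worst-case additive loss tends to $\log\lceil1/\alpha\rceil$ bits as $k\to\infty$ (Theorem~\ref{th:add}). The sources that show this are explicit, and their side information alphabets are no larger than $k$.

We also consider the worst-case fraction of the key capacity that is retained when compression and leakage are unconstrained (Theorem~\ref{th:rel}). It tends to $1/\lceil1/\alpha\rceil$, so both losses are step functions of $\alpha$. In particular, $o(k^2)$ letters can lose half of the key, and $O(k)$ letters can lose a factor of order $\log k$. All of our lower bounds concern the single-letter formula, and hence the scheme of \cite{KC}. They do not restrict arbitrary block codes.

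\subsection*{Related Work}
The region of \cite{KC} extends the one-way key capacity of Ahlswede and Csisz\'ar \cite{AC}, its rate-limited version in \cite{CN}, and the leakage-key tradeoff of \cite{LHP}. Product bounds from the support lemma \cite{CK} are standard for nested auxiliaries, see, e.g., \cite{GSOS}. For degraded and less noisy channels, one auxiliary suffices \cite{YYO}. The closest lower bound that we know is due to Benger, Asoodeh, and Chen \cite{BAC}. They proved that the bound $k+1$ of Witsenhausen and Wyner \cite{WW} for the single auxiliary of the information bottleneck is tight. Approximate bounds for that problem appear in \cite{HW}. We are not aware of an earlier superlinear lower bound for one-way key generation.

Several of our tools are borrowed. Treating auxiliaries as splittings of the prior follows \cite{WW,Nair}. Lemma~\ref{lem:dense} adapts the ridge function argument of \cite{LLPS}. The achievability part of Theorem~\ref{th:add} combines spectrum slicing \cite{Han} with importance sampling as used in sparsification \cite{SS}. The digit splitting in Theorem~\ref{th:rel}, and the reason that an integer appears there, go back to the sharp Hyers--Ulam constants for approximately convex functions of Dilworth, Howard, and Roberts \cite{DHR}. Logarithms are to base two, and $[n]=\{1,\ldots,n\}$.

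\section{Exact Alphabet Sizes}

\subsection{Problem Formulation}
A \emph{source} is a distribution $P_{X,Y,Z}$ on finite alphabets.

\begin{definition}
A \emph{pair} consists of finite-valued random variables $(U,V)$ such that $U-V-X-(Y,Z)$ is a Markov chain. Its rates are
\begin{align*}
r&=I(X;V|Y),\\
\ell&=I(X;V,Y)-I(X;Y|U)+I(X;Z|U),\\
\kappa&=I(V;Y|U)-I(V;Z|U).
\end{align*}
It \emph{attains} $(R,L,R_s)$ if $r\leq R$, $\ell\leq L$, and $\kappa\geq R_s$. We allow $R=\infty$ and $L=\infty$, which remove the respective constraints.
\end{definition}

By \cite[Theorem 2]{KC}, the compression-leakage-key rate region $\mathcal R_2$ is the set of tuples in $\mathbb R_+^3$ attained by some pair.\footnote{The same expressions are stated for the false acceptance exponent in \cite[Theorem 1]{KC}. We do not use that statement, which does not hold in general. If $Y=X$ is a uniform bit and $Z$ erases it with probability $1/2$, it gives the exponent $1/2$, whereas guessing $X^n$ succeeds with probability $(3/4)^n$.} The chain rule gives
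\begin{equation}\label{eq:ident}
\begin{aligned}
\ell&=I(X;U,Z)+I(X;V|U,Y),\\
\ell+\kappa&=I(X;V,Z).
\end{aligned}
\end{equation}

Let $\Delta$ be the simplex of distributions on $\mathcal X$, with vertices $e_x$. Let $J_Y(p)$ and $J_Z(p)$ be the mutual informations across $P_{Y|X}$ and $P_{Z|X}$ with input $p\in\Delta$. Define
\[
F=J_Y-J_Z,\qquad A=H-J_Y,
\]
where $H(p)$ is the entropy. Write $p_u=P_{X|U=u}$ and $p_v=P_{X|V=v}$. Then
\begin{equation}\label{eq:post}
\begin{aligned}
r&=A(P_X)-\E A(p_V),\\
\ell&=I(X;Y)+r-\E F(p_U),\\
\kappa&=\E F(p_U)-\E F(p_V).
\end{aligned}
\end{equation}

We call $v$ a \emph{child} of $u$ if $P(u,v)>0$. The \emph{degree} of a pair is the largest number of children of any $u$. We have $\E p_U=P_X$ and $\E[p_V|U]=p_U$. Conversely, by Bayes' rule, every finite two-stage splitting of $P_X$ of this kind defines a pair. Replacing $V$ by $(U,V)$ makes $U$ a function of $V$ and changes neither the rates nor the degree.

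\subsection{Result}

\begin{theorem}\label{th:exact}
Let $k\geq2$. Fix which of the coordinates $R$ and $L$ are finite, and let $c\in\{0,1,2\}$ be their number.

i) If $|\mathcal X|\leq k$, every such tuple that is attained by some pair is attained by a pair with
\[
|\mathcal U|\leq k+c,\qquad|\mathcal V|\leq k(k+c).
\]

ii) For every $P_X$ with full support on $k$ letters, there are finite-output channels $P_{Y|X}$, $P_{Z|X}$ and such a tuple, with $R_s>0$, that is attained by some pair, but only by pairs with both $|\mathcal U|\geq k+c$ and $|\mathcal V|\geq k(k+c)$.
\end{theorem}

\begin{remark}[Special cases]
The region $\mathcal R_2$ corresponds to $c=2$. For binary sources, the bounds $5$ and $20$ of \cite{KC} thus become $4$ and $8$. The settings of \cite{CN} and \cite{LHP} correspond to $c=1$, and that of \cite{AC} to $c=0$.
\end{remark}

\begin{remark}[Linear range constraints]
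The formula of \cite{CN} is quoted in \cite[Theorem 3.1(b)]{CB} with $|\mathcal U|,|\mathcal V|\leq k+2$. This bound is valid for the two components of $V=(U,V')$. By Theorem~\ref{th:exact}, it cannot be imposed on $V$ itself for any $k\geq2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:exact}]
The upper bound is a linear programming argument. For the converse, we prescribe the optimal posteriors and then build channels for which no others are optimal.

\textbf{Achievability}: Apply part i) and then part ii) of the following lemma, which is proved in Appendix~\ref{app:reduce}.

\begin{lemma}\label{lem:reduce}
Let $|\mathcal X|\leq k$.

i) By splitting the letters of $U$ into copies with the same posterior, every pair can be changed into one with the same rates in which each $u$ has at most $|\supp p_u|$ children.

ii) Suppose that a pair of degree at most $d$ attains a tuple in which $c$ of $R,L$ are finite. Then so does a pair of degree at most $d$ with $|\mathcal U|\leq k+c$.
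\end{lemma}

\textbf{Converse}: We first note that $F$ is almost arbitrary, up to scale. For a channel $W$, let $J_W(p)$ be its mutual information. Let $\mathcal F$ be the linear span of the affine functions on $\Delta$ and the functions $J_W$, where $W$ has binary output and positive entries. The next lemma is proved in Appendix~\ref{app:dense}.

\begin{lemma}\label{lem:dense}
Every polynomial on $\Delta$ is a limit of elements of $\mathcal F$ in the $C^2$ norm.
\end{lemma}

Suppose that $f-\sum_{j=1}^n\nu_jJ_{W_j}$ is affine, that $|\nu_j|\leq\nu$, and that $0<2\epsilon n\nu\leq1$. For each $j$, let $Y$ consist of $j$ and an output of $W_j$ with probability $\epsilon\nu$. With the remaining probability, let $Y$ be an erasure. Define $Z$ in the same way with probabilities $\epsilon(\nu-\nu_j)$. Then
\begin{equation}\label{eq:realize}
J_Y=\epsilon\nu\sum_jJ_{W_j},\qquad F-\epsilon f\ \text{is affine}.
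\end{equation}

1) \emph{Posteriors:} Let $m=k+c$. The functions $p(1),\ldots,p(k),H(p),\|p\|^2$ are linearly independent on the interior of $\Delta$, since $H$ is not a polynomial and $\|p\|^2$ is not affine. Let $a_1,\ldots,a_k$ be interior points forming a simplex with $P_X$ in its interior. By the independence, we can add interior points $a_{k+1},\ldots,a_m$ such that the vectors
\begin{equation}\label{eq:vectors}
\big(a_i,\,H(a_i),\,\|a_i\|^2\big),\qquad i\in[m],
\end{equation}
truncated to their first $m$ entries, are linearly independent. Giving small weights to the added points, we can write $P_X=\sum_iw_ia_i$ with all $w_i>0$.

Let $\varphi_i(p)=2\langle a_i,p\rangle-\|a_i\|^2$ and $\varphi=\max_i\varphi_i$. Near $a_i$, the maximum is attained by $\varphi_i$ alone, and $\varphi(a_i)=\|a_i\|^2$. In that neighborhood, choose affinely independent interior points $b_{i1},\ldots,b_{ik}$ with centroid $a_i$. Take them so close to $a_i$ that the truncated vectors \eqref{eq:vectors} stay independent when $H(a_i)$ is replaced by $\bar H_i=\frac1k\sum_jH(b_{ij})$.

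2) \emph{Channels:} Let $\mu_1,\mu_2\in\{0,1\}$ indicate whether $R$ and $L$ are finite, so that $\mu_1+\mu_2=c$. Put $\gamma=2\log k+1$. The following lemma is proved in Appendix~\ref{app:touch}.

\begin{lemma}\label{lem:touch}
For all sufficiently small $\epsilon>0$, there are channels with $J_Y,J_Z=O(\epsilon)$ and a function $f$ such that $F-\epsilon f$ is affine and
\begin{equation}\label{eq:sandwich}
\varphi+cA\ \leq\ f\ \leq\ \frac{\varphi+\gamma}{1+\epsilon\mu_2}\qquad\text{on }\Delta.
\end{equation}
Equality holds on the left exactly at the points $b_{ij}$, and on the right exactly at the points $a_i$.
\end{lemma}

For these channels, there is a constant $K_0$ such that every pair satisfies
\begin{align}
&\kappa-\epsilon\mu_1r-\epsilon\mu_2\ell-K_0\nonumber\\
&\overset{(a)}{=}\epsilon\big((1+\epsilon\mu_2)\E f(p_U)-\E[f(p_V)-cA(p_V)]\big)\nonumber\\
&\overset{(b)}{\leq}\epsilon\big(\gamma+\E\varphi(p_U)-\E\varphi(p_V)\big)
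\overset{(c)}{\leq}\epsilon\gamma,\label{eq:lagr}
\end{align}
where $(a)$ follows from \eqref{eq:post}, since affine functions contribute constants, $(b)$ from \eqref{eq:sandwich}, and $(c)$ from Jensen's inequality.

Consider the pair in which $p_U=a_i$ with probability $w_i$, and $p_V$ is then uniform on $b_{i1},\ldots,b_{ik}$. It gives equality in \eqref{eq:lagr}. With $\bar A_i=\frac1k\sum_jA(b_{ij})$, its key rate is
\[
\epsilon\sum_iw_i\Big(\frac{\|a_i\|^2+\gamma}{1+\epsilon\mu_2}-\|a_i\|^2-c\bar A_i\Big),
\]
which is positive for small $\epsilon$. Let $(R,L,R_s)$ be its rates, with the unconstrained coordinates replaced by $\infty$.

3) \emph{Uniqueness:} Any pair attaining this tuple gives equality in \eqref{eq:lagr} and meets each finite constraint with equality. Equality in $(b)$ forces $p_U\in\{a_i\}$ and $p_V\in\{b_{ij}\}$. Equality in $(c)$ forces $\varphi(p_V)=\varphi_i(p_V)$ whenever $p_U=a_i$. Thus, given $p_U=a_i$, the posterior $p_V$ lies in $\{b_{i1},\ldots,b_{ik}\}$, and it is uniform there by affine independence.

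Let $z_i=\Pr(p_U=a_i)-w_i$. By \eqref{eq:post},
\begin{gather*}
\sum_iz_ia_i=0,\qquad\mu_1\sum_iz_i\bar A_i=0,\\
\mu_2\sum_iz_i\big(\bar A_i+F(a_i)\big)=0.
\end{gather*}
Both $\bar A_i$ and $\bar A_i+F(a_i)$ equal $\bar H_i+O(\epsilon)$. If $c=2$, we also obtain $\sum_iz_i\|a_i\|^2=0$, because $F(a_i)$ is $\epsilon\|a_i\|^2/(1+\epsilon)$ plus an affine function of $a_i$. In each case, $z$ solves a homogeneous $m\times m$ system whose matrix is within $O(\epsilon)$ of the nonsingular matrix from step 1. Hence $z=0$ for small $\epsilon$. It follows that $p_U$ takes $m$ distinct values and $p_V$ takes $mk$ distinct values.
\end{proof}

\section{Additive Loss with a Smaller Alphabet}
We now limit the alphabet of $V$ and ask how many bits this can cost. The alphabet of $U$ is not restricted.

\subsection{Problem Formulation}
Let $C$ be the supremum of $\kappa$ over all pairs. This is the one-way key capacity, and the largest key rate in $\mathcal R_2$. Let $C_N$ be the supremum over pairs with $|\mathcal V|\leq N$.

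\begin{definition}
The \emph{additive loss} $\Lambda(k,N)$ is the infimum of all $\delta\geq0$ with the following property. For every source with $|\mathcal X|\leq k$ and every $(R,L,R_s)\in\mathcal R_2$, some pair with $|\mathcal V|\leq N$ attains $(R+\delta,L+\delta,R_s-\delta)$.
\end{definition}

In particular, $\Lambda(k,N)\geq C-C_N$ for every such source.

\subsection{Result}

\begin{theorem}\label{th:add}
Let $t\geq2$ be an integer.

i) For $k\geq4$, we have $\Lambda(k,N)\leq\log t+8/\log k$ for some $N=O(t\,k^{1+1/t}\log^5k)$, with an absolute implied constant.

ii) Let $0<\alpha<1/(t-1)$ and $\delta>0$. For all large $k$, there is a source with $|\mathcal X|,|\mathcal Y|,|\mathcal Z|\leq k$ such that $C-C_{k^{1+\alpha}}\geq\log t-\delta$.

Consequently, for $1/t<\alpha<1/(t-1)$,
\[
\lim_{k\to\infty}\Lambda(k,k^{1+\alpha})=\log t.
\]
\end{theorem}

\begin{remark}
By part ii), the worst-case loss with $k^{1+o(1)}$ letters is unbounded. By part i) with $t=\lceil\log k\rceil$, it is at most $\log\log k+o(1)$ with $O(k\log^6k)$ letters. At the jump $\alpha=1/t$, the theorem only places the limit points between $\log t$ and $\log(t+1)$.
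\end{remark}

\begin{proof}[Proof of Theorem \ref{th:add}]
\textbf{Achievability}: Fix a pair in which $U$ is a function of $V$, and discard letters of probability zero. Write $\omega_u=\max_xP(u|x)$ and $\sigma_u=|\supp p_u|$.

1) \emph{Slicing:} Let $d=\lceil(k+1)^{1/t}\rceil$. For each $u$, rank the letters $x$ by decreasing $P(u|x)$. Set $T=\tau\in\{0,\ldots,t-1\}$ if the rank of $X$ in the order belonging to $U$ lies in $[d^\tau,d^{\tau+1})$. Replace $(U,V)$ by $((U,T),(V,T))$.

This increases $r$ by at most $\log t$. Since $T$ is a function of $(U,X)$, we have $I(X;V|U,T,Y)\leq I(X;V|U,Y)$. By \eqref{eq:ident}, $\ell$ therefore increases by at most $\log t$, and $\ell+\kappa$ does not decrease. Thus $\kappa$ decreases by at most $\log t$.

The new letter $(u,\tau)$ has $\sigma_{(u,\tau)}\leq d^{\tau+1}$ and $\omega_{(u,\tau)}\leq d^{-\tau}\sum_xP(u|x)$. Summing over $u$ and $\tau$, and calling the new pair $(U,V)$ again, we obtain
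\begin{equation}\label{eq:budget}
\sum_u\sigma_u\omega_u\leq tdk.
\end{equation}
Splitting a letter into copies with the same posterior leaves this sum unchanged. By Lemma~\ref{lem:reduce}i), we may thus assume that each $u$ has at most $\sigma_u$ children, and again that $U$ is a function of $V$.

2) \emph{Sampling:} Let $\epsilon=1/\log^2k$, $\lambda=3\epsilon^{-2}\ln(20k)$, and $\pi_u=\min\{1,\lambda\omega_u\}$. Independently for each $u$, let $\xi_u=1/\pi_u$ with probability $\pi_u$, and $\xi_u=0$ otherwise.

The sum $S_x=\sum_u\xi_uP(u|x)$ has mean $1$ and variance at most $1/\lambda$, and its nonconstant terms lie in $[0,1/\lambda]$. By Bernstein's inequality, $|S_x-1|\leq\epsilon$ for all $x$, except with probability at most $2ke^{-\lambda\epsilon^2/3}=1/10$.

By \eqref{eq:post}, each of $r,\ell,\kappa$ is a constant plus $\sum_uP(u)\gamma_u$. Here $\gamma_u$ depends only on the law of $p_V$ given $U=u$, and $|\gamma_u|\leq2\log k$. Since $P(u)\leq\omega_u$, the variance of $\sum_u\xi_uP(u)\gamma_u$ is at most $4\lambda^{-1}\log^2k$. By Chebyshev's inequality, each of these three sums is within $2\epsilon\log k$ of its mean, except with probability at most $1/(\lambda\epsilon^2)<1/10$.

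By \eqref{eq:budget} and Markov's inequality, the letters with $\xi_u>0$ have at most $2\lambda tdk$ children in total, except with probability at most $1/2$. The failure probabilities sum to less than one, so we can fix an outcome with all of these properties.

3) \emph{The new pair:} Use the channel $\xi_uP(u,v|x)/(1+\epsilon)$. Give the remaining probability $1-S_x/(1+\epsilon)\in[0,2\epsilon]$ to a new letter of $U$ with one new child. Each retained $u$ keeps its value $\gamma_u$. Each rate changes by at most $2\epsilon\log k$ through sampling, $2\epsilon\log k$ through scaling, and $4\epsilon\log k$ through the new letter. The total is $8/\log k$, and $|\mathcal V|\leq2\lambda tdk+1$. This proves i).

\textbf{Converse}: We construct a source with $t$ modes. One component of the channels yields $\log t$ bits of key, but only if $V$ hides the mode. A second component forces any good $V$ that hides the mode to have many letters.

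1) \emph{Source:} Since $(1+\alpha)(t-1)<t$, we can fix a positive integer $s$ and $\theta>0$ such that $m=(t-1)s$ satisfies
\begin{equation}\label{eq:param}
(1+\alpha)(m+1)<m+s-5\theta.
\end{equation}
Fix $\eta\in(0,1)$, and an integer $b$ to be chosen below. Let
\[
X=(T,K,W,B^m)
\]
be uniform on $\{0,\ldots,t-1\}\times[b^2]\times\mathbb Z_q\times\mathbb Z_q^m$, where $q$ is the largest integer with $tb^2q^{m+1}\leq k$. Only $q$ grows with $k$. Let $B_-$ denote the first $sT$ entries of $B^m$, and $B_+$ the remaining entries.

Let $Y$ be $(1,Y_1)$ with probability $1-\eta$ and $(2,Y_2)$ with probability $\eta$, where the choice is independent of $X$. Form $Z$ from $Z_1$ and $Z_2$ in the same way. Then
\[
\kappa=(1-\eta)\kappa_1+\eta\kappa_2,
\]
where $\kappa_i$ and $F_i$ denote $\kappa$ and $F$ for the channels $(Y_i,Z_i)$.

2) \emph{First component:} Let
\[
Y_1=(g,g(K)),\qquad Z_1=(g',g'(T,K)),
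\]
where $g$ and $g'$ are uniformly random functions into $[b]$, drawn by the channels independently of $X$. The next lemma is proved in Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
For every $p\in\Delta$, we have $-H_p(T)\leq F_1(p)\leq0$. Moreover, for a sufficiently large $b=b(t,\eta)$:

i) $F_1(p)\geq-\eta$ if $(T,K)$ is uniform under $p$;

ii) $F_1(p)\leq\eta-\log t$ if $K$ is constant and $T$ is uniform under $p$.
\end{lemma}

In particular, every pair has $\kappa_1\leq H(T|V)$.

3) \emph{Second component:} Given $T=\tau$, form two lists of functions of $X$. The first contains $B_+$ and, for each $j\leq s\tau$, two copies of $B_j+W$ and two copies of $W$. The second contains $B_j$ for each $j\leq s\tau$. Pad both lists with constants to length $n_0=4m+1$. The output $Y_2$ consists of $T$, a uniform index in $[n_0]$, and that entry of the first list. The output $Z_2$ uses the second list. Note that $|\mathcal Y|,|\mathcal Z|=O(q^m)$, which is below $k$ for large $k$.

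We have $n_0F_2(p)=\sum_\tau p(T=\tau)\Phi_\tau$, where
\[
\Phi_\tau=H(B_+)+\sum_{j\leq s\tau}\big[2H(B_j+W)+2H(W)-H(B_j)\big]
\]
and the entropies are taken under $p$ given $T=\tau$. Since $H(B_j)\leq H(B_j+W)+H(W)\leq2\log q$,
\[
H(B^m)\leq\Phi_\tau\leq4s\tau\log q+H(B_+)-H(B_-).
\]
Apply the upper bound to $p_U$ and the lower bound to $p_V$. Together with step 2, this shows that every pair satisfies
\begin{equation}\label{eq:upper}
\kappa\leq\kappa_0+H(T|V)-\eta\,\Xi/n_0,
\end{equation}
where $\kappa_0=(\eta/n_0)(m+3s\E T)\log q$ and
\begin{align*}
\Xi&=H(B_-|U,T)+H(B^m|V,T)\\
&\quad+\big[(m-s\E T)\log q-H(B_+|U,T)\big].
\end{align*}
Each of the three terms of $\Xi$ is nonnegative.

4) \emph{A good pair:} Let $G^m$ and $\tilde G^m$ be uniform on $\mathbb Z_q^m$, independent of each other and of $(T,K,W)$. Set $B_j=G_j$ for $j\leq sT$, and $B_j=\tilde G_j$ otherwise, so that $X$ is uniform. Take
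\[
U=G^m,\qquad V=(G^m,\tilde G^m,K,W).
\]
Given $(U,T)$, the string $B_-$ is constant and $(B_+,W)$ is uniform. Given $(V,T)$, all of $X$ is constant. Hence $\eta\kappa_2=\kappa_0$. Parts i) and ii) of Lemma~\ref{lem:hash} apply to $p_U$ and $p_V$, respectively, and so
\begin{equation}\label{eq:lower}
C\geq\kappa_0+(1-\eta)(\log t-2\eta).
\end{equation}

5) \emph{Small alphabets:} Let $|\mathcal V|\leq k^{1+\alpha}$. By \eqref{eq:param}, $|\mathcal V|\leq q^{m+s-5\theta}$ for large $k$. We claim that $\kappa\leq\kappa_0+o(1)$, uniformly over such pairs. By \eqref{eq:upper}, we may assume that $\Xi\leq\Xi_0=(n_0/\eta)\log t$, and it suffices to prove that $H(T|V)=o(1)$.

Call an outcome of $(U,V,X)$ \emph{regular} if its conditional probabilities satisfy
\begin{align}
P(T,B_-|U)&\geq q^{-\theta},\label{eq:reg1}\\
P(T,B^m|V)&\geq q^{-\theta},\label{eq:reg2}\\
P(T,B_+|U)&\leq q^{-(m-sT)+\theta}.\label{eq:reg3}
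\end{align}
By Markov's inequality, \eqref{eq:reg1} and \eqref{eq:reg2} each fail with probability at most $(\Xi_0+\log t)/(\theta\log q)$. For \eqref{eq:reg3}, let $\iota=\log\big(q^{m-sT}P(B_+|U,T)\big)$. Then $\E\iota\leq\Xi_0$, and the negative part of $\iota$ has mean at most $\E2^{-\iota}\leq1$. Failure of \eqref{eq:reg3} implies $\iota>\theta\log q$, which has probability at most $(\Xi_0+1)/(\theta\log q)$. The outcome is thus regular with probability $1-O(1/\log q)$.

Let $X'$ be a conditionally independent copy of $X$ given $(U,V)$, with primed components. Fix $\tau<\tau'$. Let $\mathcal E$ be the event that $T=\tau$, $T'=\tau'$, and both $(U,V,X)$ and $(U,V,X')$ are regular. By \eqref{eq:reg2}, $(B_+,B'_-)$ takes at most $|\mathcal V|q^{2\theta}$ values on $\mathcal E$.

Fix one such value $(y,y')$. Let $\mathcal S$ be the set of $u$ with $\Pr(T=\tau',B_-=y'|U=u)\geq q^{-\theta}$. Then
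\begin{align*}
&\Pr(\mathcal E,B_+=y,B'_-=y')\\
&\overset{(a)}{\leq}\Pr(U\in\mathcal S)\,q^{-(m-s\tau)+\theta}\\
&\overset{(b)}{\leq}q^{\theta}\Pr(T=\tau',B_-=y')\,q^{-(m-s\tau)+\theta}\\
&\overset{(c)}{\leq}q^{-m-s+2\theta},
\end{align*}
where $(a)$ follows from \eqref{eq:reg1} for $X'$ and \eqref{eq:reg3} for $X$, $(b)$ from Markov's inequality, and $(c)$ from the uniformity of $X$ and $\tau'\geq\tau+1$.

Hence $\Pr(\mathcal E)\leq q^{-\theta}$. By symmetry,
\[
\Pr(T\neq T')\leq t^2q^{-\theta}+O(1/\log q).
\]
Since $T-V-T'$ is a Markov chain, Fano's inequality gives $H(T|V)\leq H(T|T')=o(1)$, which proves the claim. Part ii) follows from \eqref{eq:lower} by taking $\eta$ small.
\end{proof}

\subsection{Example with a One-Bit Loss}
Take $t=2$ in the construction above. The whole string $B^m$ is then $B_+$ if $T=0$, and $B_-$ if $T=1$. The pair $U=(T,B_-)$, $V=X$ uses at most $k$ letters and has key rate $\kappa_0$. By \eqref{eq:upper}, no pair exceeds $\kappa_0+1$. For small $\eta$, nearly all of this last bit is obtained by letting $V$ hold two strings, one for each mode. For any fixed $\alpha<1$, with $s$ as in \eqref{eq:param}, an alphabet of $k^{1+\alpha}$ letters obtains only $o(1)$ of it.

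\section{Relative Loss with a Smaller Alphabet}
An additive guarantee says little when the key capacity is small. We therefore also consider the ratio $C_N/C$.

\subsection{Problem Formulation}
\begin{definition}
The \emph{retained fraction} $\rho(k,N)$ is the infimum of $C_N/C$ over all sources with $|\mathcal X|\leq k$ and $C>0$. The finite alphabets $\mathcal Y$ and $\mathcal Z$ are unrestricted.
\end{definition}

\subsection{Result}

\begin{theorem}\label{th:rel}
For fixed $\alpha,\beta\in(0,1]$ and a fixed integer $d\geq3$,
\begin{align}
\lim_{k\to\infty}\rho(k,k^{1+\alpha})&=1/\lceil1/\alpha\rceil,\label{eq:stair}\\
\lim_{k\to\infty}\rho(k,\beta k^2)&=(1+\beta)/2,\label{eq:quad}\\
\lim_{k\to\infty}\rho(k,dk)\log k&=\log d.\label{eq:lin}
\end{align}
\end{theorem}

\begin{remark}
The sources in the converses of Theorems~\ref{th:exact} and~\ref{th:rel} come from Lemma~\ref{lem:dense}. Their key capacities may be very small, and we give no bound on $|\mathcal Y|$ or $|\mathcal Z|$. Neither limitation applies to Theorem~\ref{th:add}.
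\end{remark}

\begin{proof}[Proof of Theorem \ref{th:rel}]
\textbf{Achievability}: Take a pair with key rate $\kappa>0$. By Lemma~\ref{lem:reduce}, we may assume that $|\mathcal U|\leq k$, that the degree is at most $k$, and that $U$ is a function of $V$.

Let $d,t$ be positive integers with $d^t\geq k$. Label the children of each $u$ by distinct strings in $[d]^t$, and let $U_i$ consist of $U$ and the first $i$ digits of the label of $V$. Each $(U_{i-1},U_i)$ is a pair of degree at most $d$, and by \eqref{eq:post} their key rates sum to $\kappa$. One of these rates is at least $\kappa/t$. By Lemma~\ref{lem:reduce}ii), there is then a pair with $|\mathcal U|\leq k$, degree at most $d$, and key rate at least $\kappa/t$.

The key rate is the sum over $u$ of the contributions $P(u)\big(F(p_u)-\E[F(p_V)|U=u]\big)$. Pad this list with zeros to length $k$, and keep the letters with the $j$ largest contributions. Merge the others into one letter with one child, which contributes zero. This gives
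\[
\rho(k,jd+1)\geq\frac{j}{kt},\qquad1\leq j\leq k.
\]
For \eqref{eq:stair}, take $t=\lceil1/\alpha\rceil$, $d=\lceil k^\alpha\rceil$, and $j=\lfloor(k^{1+\alpha}-1)/d\rfloor$, so that $j/k\to1$. For \eqref{eq:lin}, take $t=\lceil\log k/\log d\rceil$ and $j=k-1$.

For \eqref{eq:quad}, return to the original pair. Keep its $j$ best letters with all their children. Their total contribution is some $\kappa'\geq j\kappa/k$. Conditionally on $U$ being one of the other letters, apply the digit argument with $t=2$ and $d=\lceil\sqrt k\rceil$. The resulting pair has $|\mathcal V|\leq jk+dk$ and key rate at least
\[
\kappa'+\frac{\kappa-\kappa'}2\geq\frac{1+j/k}{2}\,\kappa.
\]
Now take $j=\lfloor\beta k\rfloor-d$.

\textbf{Converse}: We use the following lemma. Its proof, in Appendix~\ref{app:glue}, places a copy of $\Gamma$ in each of the $k$ corners of $\Delta$ and forces the copies to use separate letters of $V$. Let $\bar p$ be the uniform distribution on $k$ letters.

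\begin{lemma}\label{lem:glue}
Let $\Gamma$ be continuous on $\Delta$, with $\Gamma^*=\frac1k\sum_x\Gamma(e_x)-\Gamma(\bar p)>0$. Let $\gamma_0,\gamma_1\geq0$, and suppose that
\[
\E\Gamma(Q)-\Gamma(\E Q)\leq\gamma_0+\gamma_1n
\]
for every $n\geq1$ and every random $Q\in\Delta$ taking at most $n$ values. Then, for every $N\geq1$,
\[
\rho(k,N)\leq(\gamma_0+\gamma_1N/k)/\Gamma^*.
\]
\end{lemma}

Let $\tp_j(p)$ be the sum of the $j$ largest entries of $p$, with $\tp_j=1$ for $j\geq k$. If $Q$ takes at most $n$ values, the union of their maximizing sets has at most $nj$ elements. Hence
\begin{equation}\label{eq:top}
\E\tp_j(Q)\leq\tp_{nj}(\E Q).
\end{equation}

For \eqref{eq:stair}, let $t=\lceil1/\alpha\rceil$. The case $t=1$ is trivial. Otherwise, fix $\alpha'\in(\alpha,1/(t-1))$, let $D=\lceil k^{\alpha'}\rceil$, and take
\[
\Gamma=\sum_{i=0}^{t-1}\tp_{D^i}.
\]
If $n\leq D$, then by \eqref{eq:top},
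\begin{align*}
&\E\Gamma(Q)-\Gamma(\E Q)\\
&\leq\sum_{i=0}^{t-1}\big(\tp_{D^{i+1}}(\E Q)-\tp_{D^i}(\E Q)\big)\leq1.
\end{align*}
For $n>D$, the left side is at most $t$. We may thus take $\gamma_0=1$ and $\gamma_1=t/D$. Since $\gamma_1k^\alpha\to0$ and $\Gamma^*\geq t-tD^{t-1}/k\to t$, the bound follows.

For \eqref{eq:quad}, take $\Gamma(p)=\tp_1(p)+\frac12\|p-\bar p\|_1$, so that $\Gamma^*=2-2/k$. By \eqref{eq:top},
\[
\E\Gamma(Q)\leq\tp_n(\E Q)+1\leq\tfrac12\|\E Q-\bar p\|_1+n/k+1.
\]
We may thus take $\gamma_0=1$ and $\gamma_1=1/k$.

For \eqref{eq:lin}, take $\Gamma=-H$, so that $\Gamma^*=\log k$. Here
\[
H(\E Q)-\E H(Q)\leq\log n\leq\log(d/e)+(n/d)\log e.
\]
Since $d\geq3$, both coefficients are nonnegative, and Lemma~\ref{lem:glue} gives $\rho(k,dk)\leq\log d/\log k$.
\end{proof}

\appendices

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
Assume that $U$ is a function of $V$.

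i) The posteriors of the children of $u$ are supported in $\supp p_u$. The vector $P_{V|U=u}$ lies in the polytope $\{z\geq0:\sum_vz_vp_v=p_u\}$, indexed by these children. The polytope is defined by $|\supp p_u|$ equations, which imply $\sum_vz_v=1$. Each vertex thus has at most $|\supp p_u|$ nonzero entries. Write $P_{V|U=u}$ as a mixture of vertices, and split $u$ into one copy per vertex, each with its own copies of the children. The joint law of $(p_U,p_V)$ is unchanged, and by \eqref{eq:post} so are the rates.

ii) Keep the law of $p_V$ given each $u$, and vary the weights $w_u\geq0$ of the letters $u$. Impose the at most $k$ equations $\sum_uw_up_u=P_X$, and $c$ linear equations that preserve the constrained rates. By \eqref{eq:post}, $\kappa$ is linear on this nonempty polytope. It is maximized at a vertex, which has at most $k+c$ nonzero entries.\hfill$\square$

\section{Proof of Lemma \ref{lem:dense}}\label{app:dense}
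Let $h$ be the binary entropy function, $a\in(0,1)$, and $w\in\mathbb R^k$. For small $|z|$, the channel $W(1|x)=a+zw_x$ has positive entries, and $J_W(p)-h(a+z\langle w,p\rangle)$ is linear in $p$. Thus $p\mapsto h(a+z\langle w,p\rangle)$ belongs to $\mathcal F$.

This function is smooth in $(z,p)$ near $\{0\}\times\Delta$. Its $n$th difference quotients in $z$ at $z=0$ therefore converge in $C^2(\Delta)$ to $h^{(n)}(a)\langle w,p\rangle^n$. Since $h$ is not a polynomial, $h^{(n)}(a)\neq0$ for some $a$. Hence the closure of $\mathcal F$ contains all powers of linear forms, and these span the polynomials.\hfill$\square$

\section{Proof of Lemma \ref{lem:touch}}\label{app:touch}
Derivatives are taken within the affine hull of $\Delta$. Call the distinct points $a_i$ and $b_{ij}$ \emph{marked}. Put $g_0=\varphi+cH$ and $G_0=\varphi+\gamma$. These functions are continuous on $\Delta$ and smooth near the marked points, and $G_0\geq g_0+1$.

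Take a polynomial strictly between $g_0$ and $G_0$. Using smooth cutoffs on small disjoint balls, change it to $g_0+\|p-b_{ij}\|^2$ near each $b_{ij}$, and to $G_0-\|p-a_i\|^2$ near each $a_i$. The result $f_0$ is smooth and lies strictly between $g_0$ and $G_0$, except at the marked points.

This configuration is stable in the following sense. There is $\eta>0$ such that $g\leq f\leq G$, with equality on the left only at the $b_{ij}$ and on the right only at the $a_i$, whenever
\begin{itemize}
\item $f-f_0$ and $g-g_0$ have $C^2$ norm at most $\eta$, and $G=G_0/(1+\eta')$ with $0\leq\eta'\leq\eta$;
\item $f-g$ and its gradient vanish at each $b_{ij}$, and $G-f$ and its gradient vanish at each $a_i$.
\end{itemize}
Indeed, the Hessian of $f-g$ stays positive definite on fixed small balls around the $b_{ij}$. Outside these balls, $f_0-g_0$ has a positive minimum. The same argument applies to $G-f$.

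Let $\mathcal D$ map a function to its values and gradients at the marked points. By Hermite interpolation, $\mathcal D$ is surjective on polynomials. By Lemma~\ref{lem:dense}, $\mathcal D(\mathcal F)$ is a dense subspace of a finite-dimensional space, and hence is the whole space. Fix a linear right inverse $\mathcal I$ of $\mathcal D$ with values in $\mathcal F$.

Smooth functions are $C^2$ limits of polynomials on $\Delta$, so there is $\tilde f\in\mathcal F$ arbitrarily close to $f_0$. If it is close enough, then $f_1=\tilde f+\mathcal I\mathcal D(f_0-\tilde f)$ satisfies $\|f_1-f_0\|_{C^2}\leq\eta/2$ and $\mathcal Df_1=\mathcal Df_0$.

Express $f_1$ and a basis of the range of $\mathcal I$ through affine functions and finitely many $J_{W_1},\ldots,J_{W_n}$. Let $\nu$ exceed the absolute coefficients of $f_1$ by at least one. Define $Y$ as in \eqref{eq:realize}. This fixes $A=H-\epsilon\nu\sum_jJ_{W_j}$ before $Z$ is chosen.

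Let $g=\varphi+cA$ and $G=G_0/(1+\epsilon\mu_2)$. The values and gradients of $g$ at the $b_{ij}$, and of $G$ at the $a_i$, differ from $\mathcal Df_0$ by a vector $z_\epsilon=O(\epsilon)$. Set $f=f_1+\mathcal Iz_\epsilon$. For small $\epsilon$, both conditions above hold, and the coefficients $\nu_j$ of $f$ satisfy $|\nu_j|\leq\nu$. Defining $Z$ from these coefficients as in \eqref{eq:realize} completes the proof.\hfill$\square$

\section{Proof of Lemma \ref{lem:hash}}\label{app:hash}
Under $p$, we have $F_1(p)=H(g(K)|g)-H(g'(T,K)|g')$. Each $g'(\tau,\cdot)$ has the same law as $g$, so
\begin{align*}
H(g'(T,K)|g')&\leq H(T)+H(g(K)|g,T)\\
&\leq H(T)+H(g(K)|g).
\end{align*}

For the other direction, let $\hat T$ be a random function on $[b^2]$, independent of $(K,g')$, with $\hat T(j)$ distributed as $T$ given $K=j$. Then $(\hat T(K),K)$ has the law of $(T,K)$. Given $\hat T$, the map $j\mapsto g'(\hat T(j),j)$ has the law of $g$. Therefore
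\[
H(g'(T,K)|g')\geq H(g'(\hat T(K),K)|g',\hat T)=H(g(K)|g).
\]

In case i), the average collision probability of $g(K)$ is at most $b^{-2}+b^{-1}$. By Jensen's inequality, $H(g(K)|g)\geq\log b-\log(1+1/b)$, and so $F_1(p)\geq-\log(1+1/b)$. In case ii), $H(g(K)|g)=0$, and $g'(\cdot,K)$ is injective with probability at least $1-t^2/b$. Hence $F_1(p)\leq-(1-t^2/b)\log t$.\hfill$\square$

\section{Proof of Lemma \ref{lem:glue}}\label{app:glue}
Let $P_X=\bar p$. For a continuous function $f$ on $\Delta$, write $\kappa_f=\E f(p_U)-\E f(p_V)$.

Fix $\eta\in(0,1/4)$. Let $\psi$ be convex on $[0,1]$, affine on $[0,\eta]$ and on $[1-\eta,1]$, and strictly convex in between. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,1-2\eta]$ and to $1$ on $[1-\eta,1]$. Define
\begin{align*}
q_i(p)&=e_i+\frac{p-e_i}{\max\{\eta,1-p(i)\}}\in\Delta,\\
\phi(p)&=\sum_i\psi(p(i)),\\
G(p)&=\sum_i\chi(p(i))\,\Gamma(q_i(p)),
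\end{align*}
and let $f_\lambda=\lambda\phi-G$ for $\lambda>0$.

Consider first the pair in which $i,j$ are independent and uniform on $[k]$, and
\[
p_U=(1-\eta)e_i+\eta\bar p,\qquad p_V=(1-\eta)e_i+\eta e_j.
\]
The function $\phi$ is affine on each corner $\{p:p(i)\geq1-\eta\}$. This pair therefore has $\kappa_{f_\lambda}=\Gamma^*$ for every $\lambda$.

Now maximize $\kappa_{f_\lambda}$ over pairs with $|\mathcal V|\leq N$. We may assume that $|\mathcal U|\leq N$, by varying the weights of $U$ while preserving $P_V$, as in Appendix~\ref{app:reduce}. These pairs form a compact set on which $\kappa_\phi$ and $\kappa_G$ are continuous, and $\kappa_\phi\leq0$. The maximum is nonnegative, so every limit point of maximizers as $\lambda\to\infty$ has $\kappa_\phi=0$. Hence
\begin{equation}\label{eq:penalty}
\limsup_{\lambda\to\infty}\max\kappa_{f_\lambda}\leq\max\{-\kappa_G:\kappa_\phi=0\}.
\end{equation}

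Take a pair with $|\mathcal V|\leq N$ and $\kappa_\phi=0$. The sets $O_i=\{p:p(i)>1-2\eta\}$ are disjoint. Let $N_i$ be the number of letters $v$ with $p_v\in O_i$, so that $\sum_iN_i\leq N$. For every $u$ and $i$, equality in Jensen's inequality shows that $\psi$ is affine on the interval spanned by the values $p_v(i)$ of the children of $u$.

Suppose that some child of $u$ has its posterior in $O_i$. Then this interval is either a single point or a subset of $[1-\eta,1]$. In both cases, the convex hull of the children's posteriors lies in $O_i$, and on it $\chi(p(i))$ is constant and $q_i$ is affine. Thus $p_u\in O_i$, and the hypothesis on $\Gamma$ gives
\[
\E[G(p_V)|U=u]-G(p_u)\leq\gamma_0+\gamma_1N_i.
\]
If no child has its posterior in any $O_i$, then $G$ vanishes at $p_u$ and at all of these posteriors. By Markov's inequality, $\Pr(p_U\in O_i)\leq1/(k(1-2\eta))$. Summing over $i$, we obtain
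\[
-\kappa_G\leq\frac{\gamma_0+\gamma_1N/k}{1-2\eta}.
\]

By \eqref{eq:penalty}, we can fix $\lambda$ such that $\max\kappa_{f_\lambda}$ exceeds this bound by at most $\eta$. By Lemma~\ref{lem:dense} and the Weierstrass theorem, some $f\in\mathcal F$ is uniformly within $\eta$ of $f_\lambda$. The source in \eqref{eq:realize} has $\kappa=\epsilon\kappa_f$ for every pair. It follows that
\[
C\geq\epsilon(\Gamma^*-2\eta),\qquad
C_N\leq\epsilon\Big(\frac{\gamma_0+\gamma_1N/k}{1-2\eta}+3\eta\Big).
\]
Taking the ratio and letting $\eta\to0$ proves the lemma.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{KC} K.~Kittichokechai and G.~Caire, ``Secret key-based authentication with a privacy constraint,'' arXiv:1504.01614, 2015.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, 1993.
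\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Common randomness and secret key generation with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~2, 2000.
\bibitem{LHP} L.~Lai, S.-W.~Ho, and H.~V.~Poor, ``Privacy-security trade-offs in biometric security systems, Part I: Single use case,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~6, no.~1, 2011.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{GSOS} H.~Ghourchian, P.~A.~Stavrou, T.~J.~Oechtering, and M.~Skoglund, ``Secure source coding with side-information at decoder and shared key at encoder and decoder,'' arXiv:2109.01613, 2021.
\bibitem{YYO} V.~Yachongka, H.~Yagi, and H.~Ochiai, ``Key agreement using physical identifiers for degraded and less noisy authentication channels,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~18, 2023.
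\bibitem{BAC} E.~Benger, S.~Asoodeh, and J.~Chen, ``The cardinality bound on the information bottleneck representations is tight,'' arXiv:2305.07000, 2023.
\bibitem{WW} H.~S.~Witsenhausen and A.~D.~Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, 1975.
\bibitem{HW} C.~Hirche and A.~Winter, ``An alphabet-size bound for the information bottleneck function,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{Nair} C.~Nair, ``Upper concave envelopes and auxiliary random variables,'' \emph{Int. J. Adv. Eng. Sci. Appl. Math.}, vol.~5, no.~1, 2013.
\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol.~6, no.~6, 1993.
\bibitem{Han} T.~S.~Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
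\bibitem{SS} D.~A.~Spielman and N.~Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM J. Comput.}, vol.~40, no.~6, 2011.
\bibitem{DHR} S.~J.~Dilworth, R.~Howard, and J.~W.~Roberts, ``Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam,'' arXiv:math/0011239, 2000.
\bibitem{CB} R.~A.~Chou and M.~R.~Bloch, ``Separation of reliability and secrecy in rate-limited secret-key generation,'' arXiv:1210.4482, 2012.
\end{thebibliography}

\end{document}
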